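# Exactness of Lazy Inference in Multiply Sectioned Bayesian Networks: A Proof by Two Moves

Claude

*Autonomous unpublished manuscript*

***Abstract*— Xiang, Jensen and Chen gave two methods for lazy multiagent inference in multiply sectioned Bayesian networks and showed that both are exact. We give a simpler, self-contained proof. It assumes that variables have finitely many states and that the network has been compiled into the runtime structure of either method. The proof shrinks a junction tree by two moves: summing out variables found in only one cluster, and merging a cluster into a neighbor that contains it. One short calculation about these moves accounts for local inference, inter-agent messages and global exactness. No result on triangulation or conditional independence is used. Zero entries and observations are covered, whichever finite nonnegative value is assigned to a quotient with zero denominator.**

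## I. Introduction

A multiply sectioned Bayesian network (MSBN) [15], [11] divides a probabilistic model among agents arranged in a tree. Each agent holds the tables for its own subdomain and exchanges messages over the variables it shares with its neighbors. Inference is *exact* if each agent ends up with the marginal of the joint distribution on its subdomain.

Xiang, Jensen and Chen [14], building on [13] and [12], carried lazy propagation [5] over to MSBNs in two ways. *Lazy inference with double-linked junction forest (DLJF)* has a separate structure for each direction of communication. *Lazy inference with linked junction forest (LJF)* has one junction tree (JT) per agent and uses division to remove duplicated information. The main result of [14], stated there as Theorems 2 and 3, is that both methods are exact. The two proofs are separate. They draw on the correctness theorem for JT propagation [6], elimination orders from a cooperative triangulation, the independence properties of linkage trees [10], and the formula expressing a distribution through its cluster and separator marginals.

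We derive both theorems from a single proposition about shrinking a JT. Passing a message shrinks a JT, and so does constructing a linkage tree. A DLJF message is what remains when the shrinking stops at the shared variables. An LJF message consists of what remains when the shrinking goes on to a single linkage, together with the factors that undo these last steps.

The ingredients have a long history. Proving propagation correct by deleting leaves goes back to Shafer and Shenoy [7]. On sets of variables, the two moves are those of Graham reduction of acyclic hypergraphs (see [8]), and their link with marginals is familiar from the theory of collapsibility [1]. Xiang [9] defines linkage trees by these moves and notes that removing a variable corresponds to marginalizing it out. The undoing step is one step of the set-chain factorization of Lauritzen and Spiegelhalter [4], and our handling of zeros is a support argument of the kind used for Hugin propagation [2]. Our contribution is to arrange these ideas so that one calculation proves both methods exact. None of the cited results is assumed.

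Sections II and III review MSBNs and lazy propagation. Section IV introduces the moves. Sections V and VI treat the messages of the two methods, and Section VII proves exactness. Section VIII compares the proof with earlier ones, and Section IX concludes.

## II. Overview of Multiply Sectioned Bayesian Networks

All variables have finitely many states. A *potential* is a nonnegative real function of a set of variables, its *domain*. It may also be viewed as a function of any larger set. For a potential $B$ over $U$ and $X\subseteq U$, we write $B^{\downarrow X}=\sum_{U\setminus X}B$.

A *JT over* $U$ is a tree whose nodes, called *clusters*, are sets of variables with union $U$, such that the clusters containing any one variable form a connected subtree. One cluster may be contained in another.

Definition 1 keeps only those features of an MSBN that the proof needs.

*Definition 1:* An MSBN over $\mathcal N$ has agents $A_1,\dots,A_n$ whose *subdomains* $N_1,\dots,N_n$ are the clusters of a JT over $\mathcal N$, the *hypertree*. Agent $A_i$ owns finitely many potentials with domains in $N_i$, its *tables*. Their product is $P_i$, and $P=\prod_i P_i$. The *d-sepset* of adjacent agents $A_i$ and $A_j$ is $N_i\cap N_j$.

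Under the full definition in [14], $P$ is the joint distribution of a Bayesian network. We do not use this fact, so an observation may be entered as one more table with values 0 and 1. If the observations have positive probability, normalizing a marginal of $P$ gives the posterior.

## III. Overview of Lazy Propagation

### A. Propagation in a JT

Each cluster $C$ holds a list of potentials with domains in $C$. Denote their product by $\psi_C$, an empty product being 1. To marginalize a variable $x$ out of a list, the members that mention $x$ are replaced by the sum over $x$ of their product. By distributivity, this sums the product of the whole list over $x$.[^1]

To send a message to a neighbor $D$, cluster $C$ pools its list with the messages from its other neighbors and marginalizes out $C\setminus D$. In whatever order this is done, the product $\mu_{C\to D}$ of the message satisfies

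$$\mu_{C\to D}=\sum_{C\setminus D}\ \psi_C\prod_{E\neq D}\mu_{E\to C}, \tag{1}$$

where $E$ ranges over the neighbors of $C$.

An *inward pass* sends the messages directed toward a chosen root. A subsequent *outward pass* sends the others. Each message is sent only after those on the right of (1) have arrived. The *belief* of $C$ is $\psi_C\prod_E\mu_{E\to C}$, and it too is stored as a list.

### B. Communication Among Agents

Both methods make an inward and an outward pass on the hypertree. A message from $A_i$ to $A_j$ travels over several *linkages*, which are subsets of their d-sepset $I$. Each linkage carries a list of potentials with domains in that linkage. Let $M_{i\to j}$ be the product of all potentials in the message.

To prepare the message, $A_i$ loads a local structure with its tables and with the potentials received from its neighbors other than $A_j$. Each is placed in exactly one cluster containing its domain. The product of the loaded potentials is therefore

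$$B_{i\to j}=P_i\prod_{k\ne j}M_{k\to i},$$

a potential over $N_i$. The methods differ in the structure used and in how the message is read from it. We shall show that both achieve

$$M_{i\to j}=B_{i\to j}^{\downarrow I}. \tag{2}$$

To answer queries, $A_i$ loads its tables and all the potentials it has received into an *inference JT* over $N_i$.

As in the exactness theorems of [14], we take the compiled structures as given. Triangulation is the means of finding such structures with small clusters, and it plays no further part.

## IV. Shrinking a Junction Tree

Consider a JT with a potential $\psi_C$ over each cluster $C$.

*Definition 2:* The two *moves* are the following.

- **Sum.** Take a set $X$ of variables that lie in a cluster $C$ and in no other. Remove $X$ from $C$ and replace $\psi_C$ by $\sum_X\psi_C$.
- **Merge.** Take a cluster $C$ contained in a neighbor $D$. Contract their link to the cluster $D$ and give it the potential $\psi_C\psi_D$.

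Each move yields a JT again: Sum erases some variables altogether, and Merge keeps the subtree of each variable connected.

If $C$ is a leaf with neighbor $D$, the variables of $C\setminus D$ lie in no other cluster. We can therefore *prune* $C$ by a Sum on $C\setminus D$ followed by a Merge. Pruning leaves the variables of every other cluster unchanged.

Proposition 1 says what the moves do and how a Sum can be undone.

*Proposition 1:* Let $B$ be the product of the potentials in a JT over $U$.

(a) After any sequence of moves, the product of the potentials is the marginal of $B$ on the remaining variables.

(b) Let $X$ be a set of variables that lie in cluster $C$ and in no other. If a potential $\kappa$ over $C$ satisfies $\kappa\,B^{\downarrow C\setminus X}=B^{\downarrow C}$, then $\kappa\,B^{\downarrow U\setminus X}=B$.

Proof: A Merge does not change the product. For a Sum on $X$ in $C$, write $B=g\,\psi_C$, where $g$ is the product of the other potentials. Since $g$ does not depend on $X$,

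$$B^{\downarrow U\setminus X}=g\sum_X\psi_C .$$

This proves (a), one move at a time.

For (b), put $\bar g=\sum_{U\setminus C}g$, which does not depend on $X$ either. Then $B^{\downarrow C}=\bar g\,\psi_C$ and $B^{\downarrow C\setminus X}=\bar g\sum_X\psi_C$. The hypothesis thus reads

$$\bar g\,\Big(\kappa\sum_X\psi_C-\psi_C\Big)=0 .$$

Since $0\le g\le\bar g$, the same equation holds with $g$ in place of $\bar g$. That is the conclusion. □

The correctness of JT propagation [7], [6] follows at once.

*Proposition 2:* Let $B$ be the product of the potentials in a JT. If (1) holds on every link directed toward a cluster $R$, then the belief of $R$ is $B^{\downarrow R}$.

Proof: Prune leaves other than $R$ until only $R$ is left. When $C$ is pruned into $D$, all its other neighbors have already been pruned into it. By induction it then holds $\psi_C\prod_{E\ne D}\mu_{E\to C}$, so by (1) it hands $\mu_{C\to D}$ to $D$. Hence $R$ ends up holding its belief. By Proposition 1(a), this is $B^{\downarrow R}$. □

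## V. Lazy Inference with Double-Linked Junction Forest

### A. Message Computation

As an illustration, let $I=\{a,b,c\}$ and $B_{i\to j}=\phi(a,b,e)\,\chi(b,c,f)$. Start from the JT

$$\{a,b,e\}-\{a,b,c\}-\{b,c,f\}$$

and delete the middle cluster. The left piece sends $\phi'=\sum_e\phi$ over the linkage $\{a,b\}$. The right piece sends $\chi'=\sum_f\chi$ over the linkage $\{b,c\}$. The product $\phi'\chi'$ is $B_{i\to j}^{\downarrow I}$.

Definition 3 restates the general construction, BuildMessageJF in [14].

*Definition 3:* Take a JT $T'$ over $N_i$ that has $I$ as a cluster. Take a family of linkages in $I$, none contained in another. A *message forest* is obtained as follows.

1. Delete the cluster $I$, so that $T'$ falls into branches, and add the linkages as new clusters.
2. In each branch, let $C'$ be the cluster that was adjacent to $I$. Join $C'$ to a linkage containing $C'\cap I$.
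3. Optionally, merge a linkage into a neighbor that contains it.[^2]

The *host* of a linkage is a chosen cluster of the forest that contains it.

When $I$ is the only linkage, [14] uses a JT with a cluster containing $I$. This is a case of Definition 3: attach $I$ to that cluster as a leaf to obtain $T'$.

To compute the message, $A_i$ loads the forest and makes an inward pass toward each host. The host of each linkage $Q$ then marginalizes its belief onto $Q$ and sends the result.

### B. Soundness

Proposition 3 needs only the shape of the forest.

*Proposition 3:* Every message in a DLJF satisfies (2).

Proof: Because $T'$ is a JT, a branch shares with the rest of $T'$ only the variables of $C'\cap I$. These lie in the linkage to which the branch is joined. So the forest consists of one JT $T_Q$ for each linkage $Q$, its variable set $U_Q$ meets $I$ exactly in $Q$, and the sets $U_Q\setminus I$ are disjoint with union $N_i\setminus I$. The host of $Q$ lies in $T_Q$, since no other linkage contains $Q$.

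Let $B_Q$ be the product of the potentials loaded into $T_Q$. By Proposition 2, the list sent over $Q$ has product $B_Q^{\downarrow Q}$. Each variable outside $I$ belongs to just one $U_Q$, and so

$$M_{i\to j}=\prod_Q\sum_{U_Q\setminus I}B_Q=\sum_{N_i\setminus I}\prod_Q B_Q=B_{i\to j}^{\downarrow I}.\qquad\square$$

## VI. Lazy Inference with Linked Junction Forest

### A. Message Computation

Here $A_i$ prepares all its messages in its inference JT $T$. In the illustration, let $T$ be $\{a,b,e\}-\{b,c,f\}$. Sums on $e$ and $f$ turn it into the tree $\{a,b\}-\{b,c\}$, holding $\phi'$ and $\chi'$. Suppose the entries are positive and $\{a,b\}$ is the root. The root sends the marginal of $B_{i\to j}$ on $\{a,b\}$, which is $\phi'\sum_c\chi'$. This is just what pruning $\{b,c\}$ leaves behind. The other linkage sends the marginal on $\{b,c\}$ divided by the marginal on $\{b\}$. This quotient is $\chi'/\sum_c\chi'$, which undoes the pruning.

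Definition 4 is the construction of linkage trees in [9]–[11], which [14] adopts.

*Definition 4:* A *linkage tree* $L$ is obtained from $T$ by repeatedly removing a variable outside $I$ that lies in a single cluster, or merging a cluster into a neighbor that contains it, so that exactly the variables of $I$ remain. Its clusters are the linkages. The *host* of a linkage is a chosen cluster of $T$ that contains it.

Let $L$ be rooted at a linkage $Q_0$. For any other linkage $Q$, let $Z_Q$ be its intersection with its parent. Agent $A_i$ loads $T$, makes both passes, and then proceeds as in SendLinkageMsg of [14]:

1. Each linkage $Q$ receives the list $\alpha_Q$ obtained by marginalizing the belief of its host onto $Q$.
2. Each $Q\ne Q_0$ receives the list $\gamma_Q$ obtained by marginalizing its parent's list $\alpha$ onto $Z_Q$.
3. The root sends $\alpha_{Q_0}$. Every other $Q$ sends the *lazy division* of $\alpha_Q$ by $\gamma_Q$.

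Lazy division first cancels members common to the two lists. Then, for each remaining member $h$ of $\gamma_Q$, it replaces the members of $\alpha_Q$ whose domains meet that of $h$ by their product divided by $h$. A quotient with zero denominator may be given any finite nonnegative value.

Each of these steps divides out one member of $\gamma_Q$. So wherever the product of $\gamma_Q$ is nonzero, the product of the result is the ordinary quotient of the two products.

### B. Soundness

The steps in Definition 4 are the moves of Definition 2 with the potentials left out. Proposition 4 is proved by putting the potentials back.

*Proposition 4:* Every message in an LJF satisfies (2).

Proof: Write $B=B_{i\to j}$, and let $\kappa_Q$ be the product of the list sent over $Q$. By Proposition 2, the products of $\alpha_Q$ and $\gamma_Q$ are $B^{\downarrow Q}$ and $B^{\downarrow Z_Q}$. Hence $\kappa_{Q_0}=B^{\downarrow Q_0}$, and

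$$\kappa_Q\,B^{\downarrow Z_Q}=B^{\downarrow Q}\qquad(Q\ne Q_0). \tag{3}$$

Indeed, where $B^{\downarrow Z_Q}>0$ this is ordinary division. Elsewhere both sides vanish, because $0\le B^{\downarrow Q}\le B^{\downarrow Z_Q}$.

Apply the moves that define $L$ to the loaded tree $T$. Then prune the leaves of $L$ until only $Q_0$ is left. Let $U$ and $U'$ be the sets of remaining variables just before and just after a linkage $Q$ is pruned. By Proposition 1(a), the product of the potentials just before is $B^{\downarrow U}$. Its marginals on $Q$ and $Z_Q$ are those of $B$. So (3) is the hypothesis of Proposition 1(b) for the current tree, with $C=Q$ and $X=Q\setminus Z_Q$. We obtain

$$B^{\downarrow U}=\kappa_Q\,B^{\downarrow U'} .$$

The pruning starts with the variables $I$ and ends with $Q_0$. Chaining these equations gives

$$B^{\downarrow I}=B^{\downarrow Q_0}\prod_{Q\ne Q_0}\kappa_Q=M_{i\to j}.\qquad\square$$

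## VII. Exactness of Both Methods

Theorem 1 contains Theorems 2 and 3 of [14]. Its left side is the product of the potentials loaded into the inference JT of $A_i$.

*Theorem 1:* Let an MSBN with finite state spaces be compiled into a DLJF or an LJF, and let communication be performed from any root agent. Then for every agent $A_i$,

$$P_i\prod_k M_{k\to i}=\sum_{\mathcal N\setminus N_i}P,$$

where $A_k$ ranges over the neighbors of $A_i$.

Proof: By Proposition 3 or 4, every message satisfies (2). This is equation (1) for the hypertree, with potential $P_i$ at cluster $N_i$. Apply Proposition 2 with $R=N_i$. □

The statement for individual clusters, which for LJF is Corollary 1 of [14], takes one more application.

*Corollary 1:* In the setting of Theorem 1, let an agent make both passes in its inference JT after communication. Then every cluster $C$ of that JT has belief $\sum_{\mathcal N\setminus C}P$.

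Proof: By Theorem 1, the potentials in the inference JT of $A_i$ have product $P^{\downarrow N_i}$. Apply Proposition 2 with $R=C$. □

## VIII. Comparison with Earlier Proofs

The DLJF theorem is stated without proof in [13]. Table I sets the proofs of [14] beside ours.

TABLE I. STEPS OF THE TWO PROOFS

| Step | In [14] | Here |
|---|---|---|
| Propagation in a JT | Quoted from [6] | Proved by pruning |
| DLJF messages | A marginalization order is matched to an elimination order of the triangulation | Read from the shape of the forest |
| LJF messages | Rest on the independence properties of linkage trees [10] and the cluster–separator formula | Proposition 1, applied to the moves that define the linkage tree |
| Whole system | A separate argument for each method | One application of Proposition 2 |
| Zero denominators | Not discussed | Covered by Proposition 1(b) |

The main saving is for LJF. A complete proof along the earlier route, even with textbook treatments such as [3], has three things to establish: that JT propagation is correct, that a linkage tree preserves the independences of its JT, and that these independences give the cluster–separator formula. It must then reconcile the usual convention $0/0=0$ with lazy division, whose cancellation step in effect sets $0/0=1$. Here the independences are never needed, and the single identity (3) holds under either convention.

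## IX. Conclusion

For finite state spaces and any compiled DLJF or LJF, exactness of lazy inference follows from the behavior of two moves on a JT. The proof uses only distributivity and the fact that a sum of nonnegative terms vanishes only when every term does. It therefore applies unchanged to deterministic tables and to observations. The results of [14] on triangulation and on computational cost are separate matters and have not been treated here.

[^1]: If no member mentions $x$, the new member is the number of states of $x$. An implementation that drops such positive constants, or rescales messages, changes our equations by positive constant factors only. Theorem 3 of [14] allows for such a factor.

[^2]: Algorithm 8 of [14] speaks of removing such a linkage. We read this as a merge, so that any other branch joined to the linkage stays connected to its host.
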